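# Which spaces are the approximation classes of a dictionary?

Claude

*Autonomous unpublished manuscript*

We determine which scales of spaces arise from best $m$-term approximation with a dictionary in a separable, infinite dimensional Banach space. Let $(A_n)$ be an approximation scheme such that $A_n+A_m\subset A_{n+m}$ and such that $A_n$ contains a subspace of dimension proportional to $n$. We construct a dictionary whose errors of best approximation agree with those of the scheme, for every element, up to a constant factor in $n$ and an additive term of arbitrarily fast decay. The two then have the same approximation classes. The dictionary can be a convergent sequence. In a Hilbert space it can instead be a frame, provided that some $A_n$ contains a frame of unit vectors.

It follows that an abstract approximation space is an $m$-term approximation class, possibly with another exponent, if and only if its Bernstein numbers decay at most polynomially. Examples include the periodic Sobolev spaces, tree approximation classes, and the approximation spaces of deep ReLU networks on a cube. We also show that the real interpolation spaces between a Hilbert space and the $\ell^\tau$ smoothness class of a frame of unit vectors, $0<\tau\le1$, are approximation classes of a second frame. The dictionaries are very ill conditioned, and no algorithm is claimed.

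*Key Words:* redundant dictionaries, $m$-term approximation, approximation scheme, approximation class, frame, Bernstein numbers, neural networks

## INTRODUCTION

Throughout, $X$ is a separable, infinite dimensional Banach space, real or complex. A **dictionary** is a sequence $\mathcal D$ of unit vectors of $X$, called atoms, and it is **complete** if its span is dense. We write $\Sigma_m(\mathcal D)$ for the set of linear combinations of at most $m$ atoms, and $\sigma_m(f)$ for the distance from $f$ to this set. The class $\mathcal A^\alpha_q(\mathcal D)$ consists, roughly, of those $f$ for which $\sigma_m(f)=\mathcal O(m^{-\alpha})$.

Gribonval and Nielsen [GN02] start from a dictionary and compare these classes with the smoothness classes $\mathcal K^\tau_q(\mathcal D)$, which are defined by sparse expansions. We ask the question in the other direction: *which spaces are equal to $\mathcal A^\alpha_q(\mathcal D)$ for some dictionary?* The familiar answers, such as the Besov spaces $B^\alpha_\tau(L^\tau)$ and the modulation spaces, all express sparsity. They suggest that $m$-term classes are rather special among approximation spaces. We show that the only constraints are two obvious ones: the costs of two approximants add, and a cost of order $n$ buys a subspace of dimension $n$.

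It is trivial to find a dictionary that is at least as good as a given method of approximation, since one can take a dense subset of the sphere. The problem is to make it *no better*. An approximant that really has complexity $n$ must require about $n$ atoms, and no cancellation between atoms may produce an element that the method finds expensive.

Section 1 contains the definitions and a discussion of earlier work. In Section 2 we prove the main theorem, examine its hypotheses, and deduce the characterization by Bernstein numbers. Section 3 treats frames, and Section 4 gives examples. In Section 5 we return to the smoothness classes of [GN02].

## 1. APPROXIMATION SCHEMES

### 1.1. Schemes and their classes

An **approximation scheme** is an increasing sequence $\mathbf A=(A_n)_{n\ge0}$ of subsets of $X$ with the following properties: $A_0=\{0\}$, each $A_n$ is stable under multiplication by scalars, $\bigcup_n A_n$ is dense, and $A_n+A_n\subset A_{cn}$ for some integer $c$. Put $E_n(f):=\operatorname{dist}(f,A_n)$. For $\alpha>0$ and $0<q\le\infty$, the space $\mathcal A^\alpha_q(\mathbf A)$ is defined by the quasi-norm

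$$\|f\|_{\mathcal A^\alpha_q(\mathbf A)}:=\|f\|+\big\|\{n^{\alpha-1/q}E_n(f)\}_{n\ge1}\big\|_{\ell^q}\asymp\|f\|+\big\|\{B^{j\alpha}E_{B^j}(f)\}_{j\ge0}\big\|_{\ell^q},\tag{1}$$

where $B\ge2$ is any fixed integer. See [Pie81] or [DL93, Chap. 7]. It is immediate that

$$E_n(f)\lesssim n^{-\alpha}\|f\|_{\mathcal A^\alpha_q(\mathbf A)},\qquad\|h\|_{\mathcal A^\alpha_q(\mathbf A)}\lesssim n^\alpha\|h\|\quad(h\in A_n).\tag{2}$$

The choice $A_n=\Sigma_n(\mathcal D)$ gives $\mathcal A^\alpha_q(\mathcal D)$. Equalities between spaces always include the equivalence of their quasi-norms.

**Definition 1.1.** A scheme is **additive** if $A_n+A_m\subset A_{n+m}$ for all $n,m$. It is **thick** if there is an integer $\kappa$ such that $A_{\kappa n}$ contains an $n$-dimensional subspace for every $n$.

The scheme of a complete dictionary has both properties.

### 1.2. Realization by a dictionary

**Definition 1.2.** A dictionary **realizes** $\mathbf A$ with constant $K\in\mathbb N$ and tolerance $(\varepsilon_n)$, where $\varepsilon_n>0$, if for all $f\in X$ and $n\ge1$

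$$\sigma_{Kn}(f)\le E_n(f)+\varepsilon_n\|f\|,\qquad E_{Kn}(f)\le\sigma_n(f)+\varepsilon_n\|f\|.\tag{3}$$

A smaller tolerance gives a stronger statement. We therefore always assume that $(\varepsilon_n)$ is nonincreasing and that $\varepsilon_n\le2^{-n}$. Then (3) implies that $\mathcal D$ is complete and that

$$\mathcal A^\alpha_q(\mathcal D)=\mathcal A^\alpha_q(\mathbf A)\qquad\text{for all }\alpha>0,\ 0<q\le\infty.\tag{4}$$

In the infima that define $E_n(f)$ and $\sigma_n(f)$, only approximants of norm at most $2\|f\|$ matter. Hence (3) follows from the direct and inverse estimates

$$\sigma_{Kn}(h)\le\tfrac12\varepsilon_n\|h\|\quad(h\in A_n),\qquad E_{Km}(h)\le\tfrac12\varepsilon_m\|h\|\quad(h\in\Sigma_m(\mathcal D)).\tag{5}$$

*Remark 1.1.* Replacing each $A_n$ by its closure changes no error. We may also **rescale** the scheme, that is, replace $(A_n)$ by $(A_{kn})$ for a fixed integer $k$. A realization of the rescaled scheme with constant $K$ realizes the original one with constant $kK$. Both operations preserve additivity.

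### 1.3. Earlier work

Additive schemes are the setting of Brudnyi's lethargy theorem. Almira and Oikhberg [AO12] discuss that theorem and treat dictionaries as one family of examples of schemes. We know of no earlier result that goes from a general scheme back to a dictionary.

The closest work concerns the failure of inverse estimates. Gribonval and Nielsen showed that localization of a frame does not imply a Bernstein inequality [GN04], and that an arbitrarily small perturbation can destroy such an inequality [GN13]. From these examples we borrow the device of hiding a vector in an almost exact linear relation between atoms. Pathological frames also appear in the study of frame widths [DNS07]. These results show that an approximation class can be unexpectedly large, whereas we have to identify it exactly.

Two further ingredients are standard. Lemma 2.1 is a degeneration of the kind used for osculating flags and for border rank [Bin80]. The change of parameter in Theorem 2.2 follows the proof of the Aoki–Rolewicz theorem.

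## 2. REALIZATION IN BANACH SPACES

**Theorem 2.1.** *Let $\mathbf A$ be an additive and thick scheme in $X$. There is an integer $K$ such that, for every tolerance, $\mathbf A$ is realized with constant $K$ by a dictionary which is a convergent sequence. In particular, (4) holds for this dictionary.*

Thus the scales $\{\mathcal A^\alpha_q\}_{\alpha,q}$ of complete dictionaries are exactly the scales of additive and thick schemes.

We first fix a flag of cheap subspaces. Let $F_j\subset A_{\kappa2^j}$ be a subspace of dimension $2^j$. The spaces $F_0+\dots+F_j$ increase with $j$, have dimension at least $2^j$, and lie in $A_{\kappa2^{j+1}}$. So there are linearly independent unit vectors $v_1,v_2,\dots$ such that $V_l:=\operatorname{span}(v_1,\dots,v_l)\subset A_{4\kappa l}$. Put $V_0:=\{0\}$. After rescaling we may assume that

$$V_l\subset A_l,\qquad l\ge0.\tag{6}$$

The dictionary will be a union of blocks. A block of $n+1$ atoms encodes one "target" of cost about $n$. The whole block spans the target, while a proper subset of it only moves us a few steps along the flag.

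### 2.1. Blocks

Fix integers $1\le n\le L$ and a vector $f\in X$. Choose a real matrix $(\lambda_{ij})$, with $0\le i\le n$ and $1\le j\le L$, whose rows add up to zero and whose minors of order at most $n$ are all nonzero. Such a matrix exists. Indeed, among matrices whose rows add up to zero, any $n$ rows can be prescribed freely, so each of these finitely many minors is a nonzero polynomial on that linear space.

For $t>0$ put

$$p_0(t):=\sum_{j=1}^L\lambda_{0j}t^{j-1}v_j+t^Lf,\qquad p_i(t):=\sum_{j=1}^L\lambda_{ij}t^{j-1}v_j\quad(1\le i\le n).\tag{7}$$

Then $\sum_{i=0}^np_i(t)=t^Lf$, and $p_i(t)\to\lambda_{i1}v_1\ne0$ as $t\to0$.

**Lemma 2.1.** *Let $F\subset X$ be a subspace and $I$ a proper subset of $\{0,\dots,n\}$, with $\dim F+|I|\le L$. There are an integer $l\ge0$ and a constant $C$ such that $\dim(F+V_l)=\dim F+|I|$ and, for all sufficiently small $t>0$,*

$$\operatorname{dist}(h,F+V_l)\le Ct\|h\|\qquad\text{for all }h\in F+\operatorname{span}\{p_i(t):i\in I\}.$$

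*Proof.* Let $s:=|I|$. If $s=0$, take $l=0$. Otherwise let $\pi:X\to X/F$ be the quotient map. Put $x_j:=\pi v_j$ for $j\le L$ and $x_{L+1}:=\pi f$. Extend the matrix by $\lambda_{0,L+1}:=1$ and $\lambda_{i,L+1}:=0$ for $i\ge1$, so that $\pi p_i(t)=\sum_{j\le L+1}\lambda_{ij}t^{j-1}x_j$.

Let $l_1<l_2<\cdots$ be the indices $j$ for which $x_j\notin\operatorname{span}(x_1,\dots,x_{j-1})$. Since $\dim\pi V_L\ge L-\dim F\ge s$, the index $l:=l_s$ exists and is at most $L$. The vectors $x_{l_k}$ are independent, and the first $s$ of them span $\pi V_l$. This gives the statement about dimensions.

Each $x_j$ is a combination of the $x_{l_k}$ with $l_k\le j$. So if $\pi h=\sum_{i\in I}c_i\pi p_i(t)$ and $|c|:=\max_i|c_i|$, then $\pi h=\sum_ky_kx_{l_k}$ with

$$y_k=t^{l_k-1}\Big(\sum_{i\in I}c_i\lambda_{i,l_k}+\mathcal O(t|c|)\Big).$$

The matrix $(\lambda_{i,l_k})_{i\in I,\,k\le s}$ is invertible because $s\le n$. For small $t$ we therefore have

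$$\max_{k\le s}|y_k|\gtrsim t^{l-1}|c|,\qquad|y_k|\lesssim t^l|c|\quad(k>s),$$

with constants independent of $t$ and $c$. Consequently

$$\operatorname{dist}(h,F+V_l)\le\Big\|\sum_{k>s}y_kx_{l_k}\Big\|\lesssim t\max_k|y_k|\lesssim t\|\pi h\|\le t\|h\|.\qquad\square$$

### 2.2. Targets

Lemma 2.1 is not uniform in $F$, so each block can be prepared for only finitely many subspaces. Yet infinitely many cheap targets may be encoded in later blocks. The next lemma prevents them from interfering. We write $S(A)$ for the set of unit vectors in $A$.

**Lemma 2.2.** *After a rescaling that does not depend on the tolerance, there are vectors $f_r$ and integers $n_r\ge1$, $r\geq1$, with the following properties, where $M_r:=n_1+\dots+n_r$.*

*(a) $f_r\in A_{2n_r}$, and every element of $S(A_n)$ lies within $\varepsilon_n/2$ of some $f_r$ with $n_r=n$.*

*(b) For each $r$ there are a finite set $J_r\supset\{1,\dots,r\}$ and a constant $\Lambda_r\ge1$ such that*

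$$\|y\|\le\Lambda_r\|y+z\|$$

*whenever $y\in V_{M_r}+\operatorname{span}\{f_s:s\in J_r\}$ and $z$ is a combination of at most $M_r$ vectors $f_s$ with $s\notin J_r$ and $n_s\le M_r$.*

*Proof.* Suppose first that every $S(A_n)$ is totally bounded. For $n=1,2,\dots$ in turn, list the elements of a finite $\varepsilon_n/2$-net in $S(A_n)$, and put $n_r:=n$ for each of them. The set $J_r:=\{s:n_s\le M_r\}$ is finite, and (b) is trivial because $z=0$.

In the remaining case we rescale so that $S(A_1)$ is not totally bounded. There is then a $\theta>0$ such that, for every finite dimensional subspace, some element of $S(A_1)$ is at distance at least $\theta$ from it. Choose pairs $(e_r,n_r)$ so that, for each $n$, the set $\{e_r:n_r=n\}$ is a dense subset of $S(A_n)$. Define inductively

$$f_r:=e_r+\tfrac14\varepsilon_{n_r}u_r,$$

where $u_r\in S(A_1)$ is at distance at least $\theta$ from $V_{M_r}+\operatorname{span}(f_1,\dots,f_{r-1},e_r)$. Then (a) holds and $\|f_r\|\le2$.

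Take $J_r:=\{1,\dots,r\}$, and let $x=y+\sum_sc_sf_s$ be as in (b). If $s$ is the largest index in the sum, the choice of $u_s$ gives $\|x\|\ge\frac14\theta\varepsilon_{M_r}|c_s|$. Hence

$$\|x-c_sf_s\|\le\Big(1+\frac8{\theta\varepsilon_{M_r}}\Big)\|x\|.$$

Removing the terms one at a time proves (b) with $\Lambda_r:=(1+8/(\theta\varepsilon_{M_r}))^{M_r}$. $\square$

### 2.3. Proof of Theorem 2.1

*The dictionary.* Put $\delta_r:=2^{-r-2}\varepsilon_{M_r}$. Suppose that the blocks $G_1,\dots,G_{r-1}$ have been defined. Let $\mathcal F_r$ be the finite family of subspaces spanned by subsets of

$$G_1\cup\dots\cup G_{r-1}\cup\{v_1,\dots,v_{M_r}\}\cup\{f_s:s\in J_r\}.$$

Form the vectors (7) with $n=n_r$, $L=M_r$ and $f=f_r$. The block $G_r$ consists of the atoms

$$g_{r,i}:=\operatorname{sign}(\lambda_{i1})\,p_i(t_r)/\|p_i(t_r)\|,\qquad0\le i\le n_r.$$

We take $t_r$ so small that two conditions hold. First, $\|g_{r,i}-v_1\|\le2^{-r}$ for all $i$. Second, the estimate of Lemma 2.1 holds with $Ct_r\le\delta_r/\Lambda_r$ for every $F\in\mathcal F_r$ and every $I$ to which the lemma applies.

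Listing the blocks in order gives a dictionary $\mathcal D$ that converges to $v_1$. Atoms are distinguished by their indices. Note that

$$G_r\subset V_{M_r}+\operatorname{span}(f_r),\qquad\operatorname{span}G_r=\operatorname{span}(f_r,g_{r,1},\dots,g_{r,n_r}).\tag{8}$$

*The direct estimate.* By (8), $f_r\in\Sigma_{2n_r}(\mathcal D)$. Lemma 2.2(a) then gives the first inequality in (5) for any $K\ge2$.

*The inverse estimate.* Fix a set $\Gamma$ of at most $m$ atoms. Let $O$ be the set of those $r$ for which $G_r\subset\Gamma$. Then

$$\sum_{r\in O}n_r\le m.\tag{9}$$

Remove $g_{r,0}$ from $\Gamma$ for each $r\in O$, and call the resulting set $\Gamma'$. It contains no complete block, and by (8)

$$\operatorname{span}\Gamma=\operatorname{span}\{f_s:s\in O\}+\operatorname{span}\Gamma'.$$

Put $\Gamma'_r:=\Gamma'\cap(G_1\cup\dots\cup G_r)$ and $M_0:=0$. Let $r_0\ge0$ be the largest index with $M_{r_0}\le m$, and choose $R\ge r_0$ with $\Gamma'_R=\Gamma'$.

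We trade the blocks $G_R,\dots,G_{r_0+1}$ for vectors of the flag, one block at a time. More precisely, we construct spaces

$$W_r=V_{l(r)}+\operatorname{span}\{f_s:s\in O\}+\operatorname{span}\Gamma'_r,\qquad r_0\le r\le R,$$

of dimension at most $m$, such that

$$\operatorname{dist}(h,W_{r-1})\le\delta_r\|h\|\qquad(h\in W_r,\ r_0<r\le R).\tag{10}$$

We start with $l(R):=0$, so that $W_R=\operatorname{span}\Gamma$. Suppose that $W_r$ has been constructed and that $r>r_0$. Then $l(r)\le\dim W_r\le m<M_r$. Set

$$F:=V_{l(r)}+\operatorname{span}\{f_s:s\in O\cap J_r\}+\operatorname{span}\Gamma'_{r-1},\qquad Z:=\operatorname{span}\{f_s:s\in O\setminus J_r\}.$$

The space $F$ belongs to $\mathcal F_r$. Choose a maximal subfamily $\{g_{r,i}:i\in I\}$ of $\Gamma'\cap G_r$ that is independent modulo $F$, and let $P$ be the sum of $F$ and its span. Then $I$ is a proper subset of $\{0,\dots,n_r\}$, and

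$$W_r=P+Z,\qquad\dim P=\dim F+|I|\le m<M_r.$$

By (8), $P\subset V_{M_r}+\operatorname{span}\{f_s:s\in J_r\}$. By (9), Lemma 2.2(b) applies to all $y\in P$ and $z\in Z$. In particular the sum $P+Z$ is direct.

Let $l$ be given by Lemma 2.1 for $F$ and $I$, and put $l(r-1):=\max(l,l(r))$. Then $W_{r-1}=F+V_l+Z$, so

$$\dim W_{r-1}\le\dim P+\dim Z=\dim W_r\le m.$$

For $h=y+z$ with $y\in P$ and $z\in Z$ we get

$$\operatorname{dist}(h,W_{r-1})\le\operatorname{dist}(y,F+V_l)\le\frac{\delta_r}{\Lambda_r}\|y\|\le\delta_r\|h\|.$$

This proves (10) and completes the construction.

Since $M_r>m$ for $r>r_0$, we have $\sum_{r>r_0}\delta_r\le\varepsilon_m/4$. Iterating (10) gives, for $h\in\operatorname{span}\Gamma$,

$$\operatorname{dist}(h,W_{r_0})\le\Big(\prod_{r>r_0}(1+\delta_r)-1\Big)\|h\|\le\tfrac12\varepsilon_m\|h\|.$$

Finally, $l(r_0)\le m$ and $M_{r_0}\le m$. By (6), (8), (9) and additivity,

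$$W_{r_0}\subset V_m+\operatorname{span}\{f_s:s\in O\}+\operatorname{span}(f_1,\dots,f_{r_0})\subset A_m+A_{2m}+A_{2m}\subset A_{5m}.$$

Thus (5) holds with $K=5$ for the rescaled scheme, and Remark 1.1 finishes the proof. $\square$

### 2.4. The role of the hypotheses

Neither hypothesis of Theorem 2.1 can be omitted. A scheme of linear subspaces is always additive, and for such a scheme thickness is exactly what is needed.

**Proposition 2.1.** *Suppose that every $A_n$ is a subspace. If $\mathcal A^\alpha_q(\mathbf A)=\mathcal A^\alpha_q(\mathcal D)$ for one pair $(\alpha,q)$ and some dictionary, then $\mathbf A$ is thick.*

*Proof.* The class is dense in $X$, so $\mathcal D$ is complete and contains $n$ independent atoms. Let $F$ be their span. By (2), $E_k(f)\le C(n/k)^\alpha\|f\|$ on $F$. Hence $E_{\kappa n}(f)\le\frac12\|f\|$ on $F$ for some $\kappa$ independent of $n$. If $\dim A_{\kappa n}<\dim F$, the Krein–Krasnoselskii–Milman lemma [Kat76, Chap. IV, Lemma 2.3] provides a nonzero $f\in F$ with $\operatorname{dist}(f,A_{\kappa n})=\|f\|$, a contradiction. $\square$

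**Example 2.1.** Let $\mathcal B$ be an orthonormal basis of a Hilbert space $\mathcal H$, and let $H_n$ be the span of its first $n$ vectors. In $\mathcal H\oplus\mathcal H$, the sets $A_n:=\Sigma_{\lfloor\sqrt n\rfloor}(\mathcal B)\oplus H_n$ form a thick scheme with $A_n+A_n\subset A_{4n}$.

The basis vectors of the first summand are bounded in $\mathcal A^1_\infty(\mathbf A)$, and a sum of $N$ of them has quasi-norm $\gtrsim N^{5/2}$. For any dictionary, a sum of $N$ elements of the unit ball of $\mathcal A^1_\infty(\mathcal D)$ has quasi-norm $\lesssim N^2$, as one sees by giving $\lfloor m/N\rfloor$ atoms to each term. So $\mathcal A^1_\infty(\mathbf A)\ne\mathcal A^1_\infty(\mathcal D)$ for every $\mathcal D$.

### 2.5. A characterization

If the exponent is allowed to change, additivity is no longer needed, and thickness becomes a property of the space alone. The Bernstein numbers of a space $Y\hookrightarrow X$ are

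$$b_n(Y):=\sup_{F\subset Y,\ \dim F=n}\ \inf_{f\in F\setminus\{0\}}\frac{\|f\|}{\|f\|_Y}.$$

**Theorem 2.2.** *Let $\mathbf A$ be any approximation scheme in $X$, and let $Y=\mathcal A^\alpha_q(\mathbf A)$. The following are equivalent.*

*(i) $Y=\mathcal A^\beta_s(\mathcal D)$ for some dictionary $\mathcal D$ and some $\beta,s$.*

*(ii) $b_n(Y)\gtrsim n^{-\gamma}$ for some $\gamma>0$.*

*(iii) There are a dictionary $\mathcal D$ and a number $\rho\ge1$ such that $\mathcal A^\beta_s(\mathbf A)=\mathcal A^{\rho\beta}_s(\mathcal D)$ for all $\beta>0$ and $0<s\le\infty$.*

*These conditions hold whenever the embedding $Y\hookrightarrow X$ is not compact.*

*Proof.* Clearly (iii) implies (i). If (i) holds, then $\mathcal D$ is complete, and (ii) follows by applying (2) to the span of $n$ independent atoms.

Assume (ii), and let $n=2^j$. Take an $n$-dimensional subspace on which $\|f\|_Y\lesssim n^\gamma\|f\|$. Let $x_1,\dots,x_n$ be an Auerbach basis of it for the norm of $X$, so that $\|x_i\|=1$ and $\|\sum c_ix_i\|\ge\max|c_i|$. By (2) there are $k\lesssim n^{(\gamma+1)/\alpha}$ and $y_i\in A_k$ with $\|x_i-y_i\|\le1/(2n)$. The $y_i$ are independent, and their span lies in $A_{c^jk}$. So for a sufficiently large integer $B\ge\max(c,2)$, the set $A_{B^{j+1}}$ contains a subspace of dimension $2^j$ for every $j\ge0$.

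Let $\widetilde A_n$ consist of all finite sums $\sum_if_i$ with $f_i\in A_{B^{j_i}}$, $j_i\ge0$ and $\sum_i2^{j_i}\le n$. This is an additive scheme, and we claim that

$$\widetilde A_{2^j}=A_{B^j}.$$

The inclusion $\supset$ is clear. For the other, add zero terms until $\sum_i2^{j_i}=2^j$. Two terms with the same exponent $k$ can be merged into one term with exponent $k+1$, because $B\ge c$. When no merging is possible, the uniqueness of binary expansions leaves a single term, with exponent $j$. This proves the claim.

It follows that $\widetilde{\mathbf A}$ is thick. By (1), $\mathcal A^\beta_s(\mathbf A)=\mathcal A^{\rho\beta}_s(\widetilde{\mathbf A})$ with $\rho=\log_2B$. Theorem 2.1 now gives (iii).

Finally, if every $S(A_n)$ is totally bounded, then (2) shows that $Y\hookrightarrow X$ is compact. So if the embedding is not compact, some $A_{n_0}$ contains infinitely many independent vectors. Any $2^j$ of them span a subspace of $A_{c^jn_0}$, and (2) gives (ii). $\square$

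## 3. REALIZATION BY FRAMES

A dictionary with an accumulation point has no hilbertian structure, that is, $P_s(\mathcal D,X)=1$ in the notation of [GN02, Example 3.2]. One might therefore suspect that Theorem 2.1 depends on this degeneracy. The next theorem shows that the same phenomenon occurs for frames.

Let $X=\mathcal H$ be a Hilbert space. From now on a **frame** is a dictionary $\{\phi_k\}$, so a sequence of unit vectors, such that

$$a\|f\|^2\le\sum_k|\langle f,\phi_k\rangle|^2\le b\|f\|^2\qquad(f\in\mathcal H)\tag{11}$$

for some $0<a\le b<\infty$.

**Theorem 3.1.** *Let $\mathbf A$ be an additive scheme in $\mathcal H$ such that the closure of some $A_n$ contains a frame. There is an integer $K$ such that, for every tolerance, $\mathbf A$ is realized with constant $K$ by a frame.*

Thus the scales of frames are exactly the scales of additive schemes that satisfy this hypothesis.

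### 3.1. The construction

By Remark 1.1 we may assume that $A_1$ contains a frame $\{\phi_k\}$ with bounds $a,b$. Choose pairs $(e_r,n_r)$ so that $\{e_r:n_r=n\}$ is a dense subset of $S(A_n)$ for each $n$, and let $M_r:=n_1+\dots+n_r$. Put

$$\eta:=\tfrac12\sqrt{a/b},\qquad C_m:=2\Big(\frac1\eta+\frac4{\varepsilon_m}+\sqrt b\Big),\qquad\Lambda(m):=(1+C_m)^m,\qquad t_r:=\frac{2^{-r-4}\varepsilon_{M_r}}{\Lambda(M_r)}.$$

At step $r$ write $n=n_r$ and $t=t_r$. Let $Y_r$ be the span of the vectors $\phi_s,e_s$ with $s\le r$ and of all vectors chosen at earlier steps. We choose elements $u_0,\dots,u_{n+1}$ of the frame, with distinct indices not chosen at any earlier step, such that

$$\operatorname{dist}\Big(\sum_{j=0}^{n+1}x_ju_j,\ Y_r\Big)\ge\tfrac12\|x\|_{\ell^2}\qquad\text{for all scalars }x_j.\tag{12}$$

This is possible because $\phi_k\to0$ weakly, so the $u_j$ can be taken almost orthogonal to $Y_r$ and to each other.

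Put $f_r:=e_r+\frac14\varepsilon_nu_{n+1}\in A_{n+1}$. The block $G_r$ consists of $u_1,\dots,u_n$ and the two vectors

$$\psi_r:=\phi_r+\eta u_0,\qquad p_r:=u_1+tu_2+\dots+t^{n-1}u_n+t^nf_r.$$

Its span contains $f_r$ and lies in $A_{2n+3}\subset A_{5n}$. Let $\mathcal D$ consist of the normalized vectors of all the blocks.

**Lemma 3.1.** *If $h$ is a combination of $k\le m$ vectors of $G_r$, then*

$$\|h\|\le C_m\operatorname{dist}(h,Y_r),\qquad E_{2k}(h)\le8t_r\|h\|.$$

*Proof.* Write $h=\gamma\psi_r+\sum_{j\in I}c_ju_j+dp_r$, where $I\subset\{1,\dots,n\}$ indexes the $u_j$ that are used. Expanding, we get

$$h=\gamma\phi_r+dt^ne_r+\sum_{j=0}^{n+1}x_ju_j,\qquad x_0=\gamma\eta,\quad x_{n+1}=\tfrac14\varepsilon_ndt^n.$$

By (12), $\|x\|_{\ell^2}\le2\operatorname{dist}(h,Y_r)\le2\|h\|$. Also

$$\|h\|\le(\eta^{-1}+\sqrt b)\|x\|_{\ell^2}+|d|t^n.$$

For the first inequality it is therefore enough to show that $|d|t^n\le4\|x\|_{\ell^2}/\varepsilon_m$. There are three cases.

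If $d=0$, this is trivial, and $h\in A_{2k}$.

If $d\ne0$ and $I=\{1,\dots,n\}$, then $n\le m$, and the bound follows from the value of $x_{n+1}$. The $n+1$ vectors $u_1,\dots,u_n,p_r$ span a subspace of $A_{2n+1}$, and $\psi_r\in A_2$. So again $h\in A_{2k}$.

In the remaining case let $j$ be the least element of $\{1,\dots,n\}\setminus I$. Then $x_j=dt^{j-1}$, which gives $|d|t^n\le|x_j|$. Moreover

$$h=h'+d\Big(\sum_{i=j+1}^nt^{i-1}u_i+t^nf_r\Big),$$

where $h'-\gamma\psi_r\in\operatorname{span}\{u_i:i\in I\cup\{j\}\}$. Thus $h'\in A_{2k}$. Since $t\le1/2$ and $\|f_r\|\le2$, we have $\|h-h'\|\le4|d|t^j=4t|x_j|\le8t\|h\|$. $\square$

### 3.2. Proof of Theorem 3.1

*The frame property.* By (11) and the choice of $\eta$,

$$\tfrac12\sqrt a\,\|f\|\le\Big(\sum_r|\langle f,\psi_r\rangle|^2\Big)^{1/2}\le\tfrac32\sqrt b\,\|f\|.$$

The vectors $u_j$ of all the blocks form a subfamily of $\{\phi_k\}$, so they satisfy an upper frame bound. So do the $p_r$, because $p_r$ lies within $4t_r$ of the vector $u_1$ of its block and $\sum_rt_r<\infty$. All these vectors have norms between $1/2$ and $3/2$. Hence $\mathcal D$ is a frame.

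*The direct estimate.* We have $f_r\in\Sigma_{2n_r}(\mathcal D)$ and $\|f_r-e_r\|=\varepsilon_{n_r}/4$. This gives the first inequality in (5).

*The inverse estimate.* Let $h\in\Sigma_m(\mathcal D)$. Write $h=\sum_rh_r$, where $h_r$ is a combination of $k_r$ vectors of $G_r$ and $\sum_rk_r\le m$. If $G_R$ is the last block used, then $h-h_R\in Y_R$. Lemma 3.1 gives $\|h_R\|\le C_m\|h\|$, and so $\|h-h_R\|\le(1+C_m)\|h\|$. At most $m$ blocks are used, and repeating the argument yields

$$\|h_r\|\le\Lambda(m)\|h\|\qquad\text{for all }r.$$

The sum of the $h_r$ with $M_r\le m$ lies in $A_{5m}$. If $M_r>m$, then

$$E_{2k_r}(h_r)\le8t_r\Lambda(m)\|h\|\le2^{-r-1}\varepsilon_m\|h\|.$$

By additivity, $E_{7m}(h)\le\frac12\varepsilon_m\|h\|$. Thus (5) holds with $K=7$ for the rescaled scheme. $\square$

## 4. EXAMPLES

### 4.1. An orthonormal basis

Apply Theorem 2.1 to $A_n=\Sigma_n(\mathcal B)$, where $\mathcal B$ is an orthonormal basis of $\mathcal H$. By the theorem of Stechkin, DeVore and Temlyakov [GN02, Theorem 1.1], we obtain a convergent sequence $\mathcal D$ with

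$$\mathcal A^\alpha_q(\mathcal D)=\mathcal K^\tau_q(\mathcal B),\qquad1/\tau=\alpha+1/2.$$

Here $P_s(\mathcal D,\mathcal H)=1$ and $P_s(\mathcal B,\mathcal H)=2$. So the approximation classes determine neither the hilbertian exponent of a dictionary nor whether it is relatively compact.

### 4.2. Sobolev and Hölder spaces

Let $X=L^p(\mathbb T)$ with $1\le p<\infty$, or $X=C(\mathbb T)$ for $p=\infty$. For $n\ge1$ let $A_n$ be the trigonometric polynomials of degree at most $n$. This scheme is additive and thick, and its classes are the Besov spaces [DL93, Chap. 7]. So there is one dictionary in $X$ with

$$\mathcal A^\alpha_q(\mathcal D)=B^\alpha_q(L^p(\mathbb T))\qquad\text{for all }\alpha>0,\ 0<q\le\infty.$$

This includes the Sobolev spaces $H^\alpha(\mathbb T)$ and the Hölder–Zygmund spaces. In contrast, the space defined by $\sum_ke^{2|k|}|\hat f(k)|^2<\infty$ has exponentially small Bernstein numbers in $L^2(\mathbb T)$, so it is not an $m$-term class for any exponent.

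### 4.3. Tree approximation

Arrange the Haar system in $L^p[0,1]$, $1\le p<\infty$, in its usual rooted tree. As in [CDDD01], let $A_n$ be the set of combinations indexed by a subtree that contains the root and has at most $n$ nodes. A union of two such subtrees is again a rooted subtree, so the scheme is additive. It is clearly thick. Hence the tree approximation classes are the classes of unconstrained $m$-term approximation from another dictionary.

### 4.4. Deep ReLU networks

Let $X$ be the real space $L^p([0,1]^d)$ with $1\le p<\infty$, and fix a depth bound $L\in\{2,3,\dots\}\cup\{\infty\}$. Let $N_n$ be the set of functions computed by networks with at most $L$ layers and at most $n$ nonzero connections, where each hidden neuron applies either the ReLU or the identity. The union of these sets is dense. The corresponding approximation spaces $W^\alpha_q(X,L)$ were introduced in [GKNV22].

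**Corollary 4.1.** *There is a dictionary $\mathcal D$ with $\mathcal A^\alpha_q(\mathcal D)=W^\alpha_q(X,L)$ for all $\alpha>0$ and $0<q\le\infty$. If $p=2$ and $L\ge3$, it can be chosen to be a frame.*

*Proof.* For $n\ge1$ let $A_n$ consist of the sums of networks of depth at most $L$ whose numbers of connections add up to at most $n$. This is an additive scheme. It is thick because it contains the independent functions $(x_1-t)_+\in A_2$, $0<t<1$.

A network that computes a nonconstant function has at least as many connections as layers [GKNV22, Corollary 2.10]. Run the nonconstant summands in parallel, absorb the constant ones in a bias, and accumulate the finished outputs in one chain of identity neurons. This adds at most $n$ connections and no depth. Hence $N_n\subset A_n\subset N_{2n}$, and Theorem 2.1 gives the first statement.

The indicator of a box is an $L^2$ limit of functions $\big(\sum_{i=1}^d\chi_i(x_i)-d+1\big)_+$, where the $\chi_i$ are trapezoids. These are networks with three layers and at most $8d+1$ connections. So for $L\ge3$ the closure of some $A_n$ contains the Haar basis of $L^2([0,1]^d)$, and Theorem 3.1 applies. $\square$

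Elbrächter and Petersen [EP26] exhibit classes on which ReLU networks outperform every normalized dictionary that has a lower Riesz bound. There is no conflict with Corollary 4.1, since our frames have no such bound.

## 5. SMOOTHNESS CLASSES AS APPROXIMATION CLASSES

Let $\mathcal D_0=\{\phi_l\}$ be a frame in $\mathcal H$ with bounds $a,b$. Fix $0<\tau\le1$, and put $Z:=\mathcal K^\tau_\tau(\mathcal D_0)$ and $\beta:=1/\tau-1/2$. By [GN02, Lemma 3.1 and Proposition 3.2], $Z$ is the quasi-Banach space with

$$|f|_Z=\min\Big\{\|c\|_{\ell^\tau}:f=\sum_lc_l\phi_l\Big\}.$$

We use the following classical result [DL93, Chap. 7, Theorem 9.1]. If a scheme satisfies the Jackson and Bernstein inequalities

$$E_n(f)\lesssim n^{-\beta}|f|_Z\quad(f\in Z),\qquad|h|_Z\lesssim n^\beta\|h\|\quad(h\in A_n),\tag{13}$$

then $\mathcal A^\alpha_q(\mathbf A)=(\mathcal H,Z)_{\alpha/\beta,q}$ for $0<\alpha<\beta$ and $0<q\le\infty$.

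For $A_n=\Sigma_n(\mathcal D_0)$ the first inequality always holds [GN02, Theorem 3.2], but the second can fail [GN04, GN06]. The interpolation spaces are nevertheless always the approximation classes of some frame, with the expected exponents.

**Theorem 5.1.** *For every frame $\mathcal D_0$ in $\mathcal H$ and every $0<\tau\le1$ there is a frame $\mathcal D$ such that*

$$\mathcal A^\alpha_q(\mathcal D)=\big(\mathcal H,\mathcal K^\tau_\tau(\mathcal D_0)\big)_{\alpha/\beta,q},\qquad0<\alpha<\beta=1/\tau-1/2,\quad0<q\le\infty.$$

*Proof.* By Theorem 3.1 it is enough to find an additive scheme that satisfies (13) and in which some $A_n$ contains a frame.

Since $\phi_l\to0$ weakly, we can choose $0=N_0<l_1\le N_1<l_2\le N_2<\cdots$ so that the vectors $u_k:=\phi_{l_k}$ satisfy

$$|\langle\phi_l,u_k\rangle|^\tau\le2^{-k-2}\qquad\text{whenever }l\notin(N_{k-1},N_k].$$

Then $\sum_k|\langle\phi_l,u_k\rangle|^\tau\le5/4$ for every $l$, and $\sum_{k\ne j}|\langle u_j,u_k\rangle|^\tau\le1/4$ for every $j$. As $\tau\le1$, it follows that for $f\in Z$ and every finite set $I$,

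$$\sum_k|\langle f,u_k\rangle|^\tau\le\tfrac54|f|_Z^\tau,\qquad\sum_{k\in I}\Big|\Big\langle\sum_{j\in I}c_ju_j,u_k\Big\rangle\Big|^\tau\ge\tfrac34\sum_{j\in I}|c_j|^\tau.\tag{14}$$

Let $(e_s)$ be a sequence in the unit ball of $Z$ that is dense in this ball for the norm of $\mathcal H$, with $e_{2l}=\phi_l$. To the pairs $\nu=(s,n)\in\mathbb N^2$ assign pairwise disjoint sets $I_\nu\subset\mathbb N$ with $|I_\nu|=n$, and put

$$w_\nu:=e_s+(3/n)^{1/\tau}\sum_{k\in I_\nu}u_k.$$

Then $|w_\nu|_Z^\tau\le4$ and $\|w_\nu-e_s\|\le3^{1/\tau}\sqrt b\,n^{-\beta}$.

Let $A_m$ consist of all sums $h=\sum_{\nu\in R}d_\nu w_\nu$ with $\sum_{\nu\in R}|I_\nu|\le m$. The bound on $w_\nu-e_s$ gives the Jackson inequality in (13). In particular $\bigcup_mA_m$ is dense, so $\mathbf A$ is an additive scheme.

For such an $h$ let $I:=\bigcup_{\nu\in R}I_\nu$. By (14),

$$\sum_{k\in I}|\langle h,u_k\rangle|^\tau\ge\Big(\frac34\cdot3-\frac54\Big)\sum_{\nu\in R}|d_\nu|^\tau=\sum_{\nu\in R}|d_\nu|^\tau\ge\tfrac14|h|_Z^\tau.$$

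By Hölder's inequality and (11), the left side is at most $m^{1-\tau/2}b^{\tau/2}\|h\|^\tau$. This is the Bernstein inequality in (13).

Finally, fix $n$ so large that $3^{1/\tau}\sqrt b\,n^{-\beta}\le\frac12\min(1,\sqrt a)$. Since the sets $I_\nu$ are disjoint,

$$\Big\|\sum_ld_l\big(w_{(2l,n)}-\phi_l\big)\Big\|\le\tfrac12\min(1,\sqrt a)\,\|d\|_{\ell^2}.$$

Taking adjoints shows that $\{w_{(2l,n)}\}_l$ satisfies upper and lower frame bounds. Its vectors have norms between $1/2$ and $3/2$. After normalization it is a frame contained in $A_n$. $\square$

*Remark 5.1.* The inequalities (13) are proved for the auxiliary scheme. For $\mathcal D$ itself we claim only the equality of spaces. The theorem applies, for instance, to the union of any two orthonormal bases, where $Z=\mathcal K^\tau_\tau(\mathcal B_1)+\mathcal K^\tau_\tau(\mathcal B_2)$ by [GN02, Corollary 3.1].

## 6. CONCLUSION

The approximation classes of complete dictionaries are precisely those of additive and thick schemes. If the exponent may change, they comprise all abstract approximation spaces whose Bernstein numbers decay at most polynomially. Requiring the dictionary to be a frame imposes only the obvious condition that the scheme contain one. Any theorem about these classes that holds for all frames must therefore also hold, for example, for the $L^2$ approximation spaces of deep ReLU networks.

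Our dictionaries reach their targets through very large coefficients. They provide no stable algorithm or efficient encoding, and the results say nothing about the thresholding classes $\mathcal T^\alpha_q$ of [GN02]. We do not know which sets occur as thresholding classes. Nor do we know whether every real interpolation space $(X,Z)_{\theta,q}$, with $Z\hookrightarrow X$ dense, is an $m$-term class as soon as its Bernstein numbers decay at most polynomially.
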